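# Exposure-Aware Rewards Can Hide the Best Items: Worst-Case Regret of Linear Cascading UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Exposure-aware reward models weight clicks and penalize skipped items according to their position in a recommendation list. Mansoury, Mobasher and van Hoof combined such a model with linear cascading UCB and stated that the resulting algorithm, EALinUCB, keeps a regret of $\tilde O(dK\sqrt n)$ with $d$ features, $K$ positions and $n$ rounds. We show that this guarantee fails for every such reward model except multiples of the plain click, and we determine what replaces it. Let $\epsilon$ be the relative distortion of the rewards. We fix $K\ge2$ and assume unit regularization and learning rate, tie-breaking by item number, $n\ge d^2$, and an exploration parameter allowed by the published bound. First, for every $\eta\in(0,1/2)$ and $d\ge C(K,\eta)/\epsilon^2$, there is an exactly linear instance on which, with probability at least $1-1/n$, the $K$ best items are never recommended. Each of them attracts the user with probability $1-\eta$, while each recommended list is clicked with probability at most $\eta$. Second, for all $d$ above a constant depending on $K$, the worst-case regret is $\Omega(n\min\{1,\epsilon\sqrt d\})$. Finally, we prove an upper bound that matches this up to logarithmic factors when $n\ge d/\epsilon^2$ and the exploration parameter takes its smallest allowed value.

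## 1 Introduction

Cascading bandits learn to rank from users who scan a list and click on the first item that attracts them [1, 2]. With a linear model of attraction, the UCB algorithm of Zong et al. [3] has regret $\tilde O(dK\sqrt n)$, and Vial et al. [4] improved the dependence on $K$. To spread exposure over more items, Mansoury, Mobasher and van Hoof [5, 6] keep the algorithm of [3] and change the rewards from which it learns. A click earns a weight that depends on its position, and a skipped item receives a penalty. Theorem 1 of [6] states that the regret bound of [3] survives this change.

**Problem definition.** We ask how far the rewards can be changed before the guarantee is lost, and how large the loss can be. Throughout, users follow the linear cascade model exactly. Any error in the model is therefore created by the algorithm's own rewards.

**Research gap.** The closest earlier results concern misspecified linear bandits. Ghosh et al. [7] showed that LinUCB can have linear regret under misspecification. Building on Du et al. [8], Lattimore et al. [9] showed that a uniform model error $\epsilon$ costs about $\epsilon\sqrt d$ per round. Their lower bound applies to all algorithms, but it uses adversarial errors and a very large action set. Small errors can also defeat LinUCB when the contexts change between rounds [9, 10]. In the other direction, LinUCB tolerates errors that are a small enough fraction of each action's gap [11].

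These results do not settle our question. Here the catalog is small and fixed, and an adversary cannot choose the errors. They are determined by the designer's weights and by the positions that the algorithm selects. We know of no published lower bound for EALinUCB.

**Contributions and findings.** We measure a reward model by one number $\epsilon$, which vanishes only for multiples of the plain click. Under the conventions of Section 2, with $K\ge2$ fixed and $n\ge d^2$, we prove three results.

- In dimension of order $1/\epsilon^2$, EALinUCB can give zero exposure to all of the $K$ best items and lose almost every click (Theorem 1).
- In every dimension above a constant depending on $K$, its worst-case regret is $\Omega(n\min\{1,\epsilon\sqrt d\})$ (Theorem 2).
- With the smallest admissible exploration parameter, its regret is always $\tilde O(d\sqrt n+\epsilon\sqrt d\,n)$ (Theorem 3).

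Thus the bound in [6] does not hold as stated. At long horizons, the largest distortion compatible with it is about $\sqrt{d/n}$.

Both lower bounds add up a small bias over many coordinates and align the best item against it. Hamidi and Bayati [12] used this idea against Thompson sampling, and it is related to the $\sqrt d$ amplification in [8, 9]. What is new is that every exposure-aware reward model with $\epsilon>0$ can be made to generate such a bias, and that optimism does not correct it.

## 2 Background

In this section, we define the model, the algorithm and the distortion, and collect the tools used in the proofs.

### 2.1 Cascading bandit

An *instance* consists of item features $x_1,\dots,x_m\in\mathbb R^d$ and a vector $\theta^*$, all of Euclidean norm at most 1, with $\omega(i)=x_i^\top\theta^*\in[0,1]$. Item $i$ attracts the user with probability $\omega(i)$, independently across items and rounds. In round $t$, the user examines a list $\mathcal L_t$ of $K$ distinct items from the top, clicks on the first attractive one, and stops. With
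$$f(\mathcal L,\omega)=1-\prod_{k=1}^K\bigl(1-\omega(\mathcal L(k))\bigr)$$
and $\mathcal L^*$ a maximizer of $f(\cdot,\omega)$, the regret is
$$R(n)=\mathbb E\sum_{t=1}^n\bigl[f(\mathcal L^*,\omega)-f(\mathcal L_t,\omega)\bigr].$$

A *reward model* gives the examined item in position $k$ the reward $y=a_k>0$ if it is clicked, and $y=-b_k\le0$ otherwise. Algorithm 1 of [6] uses $a_k=\mathcal F_k$ and $b_k=\gamma\mathcal F_k$, for position weights $\mathcal F_k$ and a penalty $\gamma\ge0$. The earlier model of [5] uses $b_k=\gamma/\mathcal F_k$. Our results cover both.

EALinUCB computes
$$M_t=I+\sum xx^\top,\qquad \hat\theta_t=M_t^{-1}\sum yx,\qquad U_t(x)=x^\top\hat\theta_t+\alpha\,\phi_t(x),$$
where the sums run over all examinations before round $t$, and $\phi_t(x)=\|x\|_{M_t^{-1}}$. It lists the $K$ items of largest index $U_t$ in decreasing order, breaking ties by item number. This is Algorithm 1 of [6] with $\lambda=\sigma=1$. Let
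$$\ell=\log(1+nK/d),\qquad \alpha_0=\sqrt{d\ell+2\log n}.$$
We call $\alpha$ *admissible* if $\alpha\ge\alpha_0+1$. This is the condition of [6] with $\|\theta^*\|$ replaced by its bound 1.

### 2.2 Measuring reward distortion

The theorem in [6] also requires $(1+\gamma)\mathcal F_k\le1$, that is, $a_k+b_k\le1$. Dividing the rewards and $\alpha$ by $\max_k(a_k+b_k)$ then changes no list and preserves admissibility. We therefore assume $\max_k(a_k+b_k)=1$, and define the *distortion* as
$$\epsilon=1-\min_k a_k.$$
For the model of [6], this is
$$\epsilon=1-\frac{\min_k\mathcal F_k}{(1+\gamma)\max_k\mathcal F_k}.$$
With $K=10$ and $\gamma=0$, the logarithmic, exponential and linear weights used there have $\epsilon\approx0.71$, $0.61$ and $0.9$.

An item with attraction probability $w$, when examined in position $k$, has mean reward $\mu_k(w)=a_kw-b_k(1-w)$. Since $b_k\le1-a_k\le\epsilon$,
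$$w-\epsilon\le\mu_k(w)\le w.\tag{1}$$

### 2.3 Confidence bounds

We use Theorem 1 of Abbasi-Yadkori et al. [13]. Let $z_i$ be predictable vectors in the unit ball of an $r$-dimensional subspace. Let $\xi_i$ be conditionally centered and $L$-sub-Gaussian, and let $V_j=I+\sum_{i\le j}z_iz_i^\top$. With probability at least $1-1/n$, for all $j$,
$$\Bigl\|\sum_{i\le j}\xi_iz_i\Bigr\|_{V_j^{-1}}\le L\sqrt{r\log(1+j/r)+2\log n}.\tag{2}$$
Here we have used $\log\det V_j\le r\log(1+j/r)$. A centered variable confined to an interval of length $2L$ is $L$-sub-Gaussian.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which, for all $t\le n$ and $\theta\in\mathbb R^d$,*
$$\|\hat\theta_t-\theta\|_{M_t}\le\frac{\alpha_0}2+\|\theta\|+\Bigl(\sum\bigl(\mu_k(\omega(i))-x_i^\top\theta\bigr)^2\Bigr)^{1/2}.$$
*The sum runs over the examinations before round $t$, with $i$ the item and $k$ its position.*

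*Proof.* Write each reward as $y=x_i^\top\theta+v+\xi$, where $v=\mu_k(\omega(i))-x_i^\top\theta$. Then
$$M_t(\hat\theta_t-\theta)=\sum\xi x-\theta+\sum vx.$$
We bound the three terms in the $M_t^{-1}$-norm. The noise $\xi$ is centered and has range at most 1, so (2) bounds the first term by $\alpha_0/2$. The second is at most $\|\theta\|$. The third is at most $(\sum v^2)^{1/2}$, because $XM_t^{-1}X^\top\preceq I$ for the matrix $X$ whose rows are the examined features. ∎

We also use the identity
$$\phi_t(x)=\max_{v\ne0}\frac{v^\top x}{\|v\|_{M_t}}.\tag{3}$$
Let $N_i$ count the examinations of item $i$ before round $t$. Then (3) and the Cauchy–Schwarz inequality give
$$\phi_t(x_i)^2\le\frac1{1+N_i},\qquad \phi_t\Bigl(\sum_iq_ix_i\Bigr)^2\le\sum_i\frac{q_i^2}{N_i},\tag{4}$$
where the sums run over items with $N_i>0$.

## 3 Zero Exposure for the Best Items

In this section, we show that any distortion can remove all of the best items from the recommendations.

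**Theorem 1.** *For every $K\ge2$ and $\eta\in(0,1/2)$ there is a constant $C(K,\eta)$ with the following property. For every reward model with $\epsilon>0$ and every $d\ge C(K,\eta)/\epsilon^2$, there is an instance with at most $Kd$ items such that:*

1. *$K$ items have attraction probability $1-\eta$, and all others have attraction probability at most $\eta/K$.*
2. *For every $n\ge d^2$ and every admissible $\alpha$, with probability at least $1-1/n$, EALinUCB recommends none of the $K$ best items in any of the $n$ rounds.*

*In particular, $R(n)\ge(1-2\eta)n-1$.*

The instance depends on neither $n$ nor $\alpha$, so more exploration does not help. On the stated event, the best items have zero exposure under all four notions in [6]. With plain click rewards and $\alpha=\alpha_0+1$, the same algorithm has regret $\tilde O(dK\sqrt n)$ on this instance.

The step that fails in [6] is the use of the confidence bound from [3]. That bound needs rewards with mean $\omega(i)$, whereas these rewards have mean $\mu_k(\omega(i))$. The proof in [6] also works with the weighted objective $1-\prod_k(1-\mu_k(\omega(\mathcal L(k))))$. Regret is linear for that objective too. If $\eta<\min_ka_k/2$, its value is at least $a_1-\eta>\eta$ on the best list and at most $\eta$ on lists without a best item.

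### 3.1 Proof of Theorem 1

Put $p=\eta/K$ and $\delta=\eta/4$. Consider a list of $K$ items that all have attraction probability $w$. Its expected total reward divided by its expected number of examinations is
$$g(w)=\frac{\sum_k(1-w)^{k-1}\mu_k(w)}{\sum_k(1-w)^{k-1}}\in[-1,w].$$
Users stop earlier on more attractive lists, so the average position weight changes with $w$. The next lemma shows that $g$ is never proportional to $w$ when $\epsilon>0$.

**Lemma 2.** *There is $c=c(K,\eta)\in(0,1]$ such that every reward model has points $w_1,w_2\in[p/2,p]$ with*
$$g(w_2)/w_2-g(w_1)/w_1\ge c\epsilon.$$

*Proof.* For $v\in\mathbb R^K$ and $b\in[0,\infty)^K$, define
$$P_{v,b}(w)=\sum_k(1-w)^{k-1}\bigl(v_kw-b_k(1-w)\bigr).$$
Suppose this polynomial is identically zero. Evaluating it at $w=0$ gives $b=0$, and linear independence of the powers of $1-w$ then gives $v=0$. By compactness and homogeneity, there is $c'=c'(K,p)>0$ such that
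$$\max_{w\in[p/2,p]}|P_{v,b}(w)|\ge c'\|(v,b)\|_\infty$$
for all such $v$ and $b$.

Let $h$ and $h+\nu$ be the minimum and maximum of $g(w)/w$ on $[p/2,p]$, and take $v_k=a_k-h$. On this interval,
$$|P_{v,b}(w)|=|g(w)-hw|\sum_k(1-w)^{k-1}\le\nu pK\le\nu.$$
Also, $\epsilon=\max_k(a_k+b_k)-\min_ka_k\le3\|(v,b)\|_\infty$. Hence $\nu\ge c'\epsilon/3$. ∎

**The instance.** Let $\Lambda=3/(c\epsilon)$ and $D=\lceil32\Lambda^2/(p\delta)^2\rceil$. Choose $C(K,\eta)$ so that $d\ge C(K,\eta)/\epsilon^2$ implies
$$d\ge50K^2D/\delta^2.\tag{5}$$
Take orthonormal vectors $u,e_1,\dots,e_{2D}$ and set $\theta^*=u$. The remaining coordinates are unused. Define
$$(\omega_j,q_j)=\begin{cases}\Bigl(w_1,\ \dfrac{1-\eta+\Lambda}{Dw_1}\Bigr),&1\le j\le D,\\[3mm]\Bigl(w_2,\ -\dfrac{\Lambda}{Dw_2}\Bigr),&D<j\le2D.\end{cases}$$
For each $j$, the catalog contains a *group* of $K$ consecutively numbered items with the common feature vector
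$$x_j=\omega_ju+(1-\delta)e_j.$$
It also contains $K$ best items with feature vector
$$x^*=\sum_jq_jx_j=(1-\eta)u+(1-\delta)\sum_jq_je_j.$$

Since $p^2\le\delta$, we have $\|x_j\|\le1$. Since $|q_j|\le4\Lambda/(Dp)$, the choice of $D$ gives
$$\|q\|\le\delta\le1-3\delta,\qquad\|x^*\|\le1-\eta+\delta=1-3\delta.\tag{6}$$
So this is a valid instance, and property 1 holds.

We compare the algorithm's estimate with the vector
$$\tilde\theta=(1-\delta)^{-1}\sum_jg(\omega_j)e_j.$$
It satisfies $\|\tilde\theta\|\le2\sqrt D$ and $x_j^\top\tilde\theta=g(\omega_j)\ge-1$. By Lemma 2,
$$x^{*\top}\tilde\theta=(1-\eta)\frac{g(w_1)}{w_1}-\Lambda\Bigl(\frac{g(w_2)}{w_2}-\frac{g(w_1)}{w_1}\Bigr)\le-2.\tag{7}$$

**A run without the best items.** Run the algorithm on the catalog with the best items deleted, using the same attraction variables. By the tie-breaking rule, the list in round $t$ is a single group $j_t$.

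Let $Y_t$ be the total reward and $E_t$ the number of examinations in that round. By the definition of $g$, the variable $\zeta_t=Y_t-E_t\,g(\omega_{j_t})$ is conditionally centered. Moreover, $|\zeta_t|\le2K$ and
$$M_t(\hat\theta_t-\tilde\theta)=\sum_{s<t}\zeta_sx_{j_s}-\tilde\theta,\qquad M_t\succeq I+\sum_{s<t}x_{j_s}x_{j_s}^\top.$$
Apply (2) with $L=2K$ and $r=2D$. With probability at least $1-1/n$, for all $t\le n$,
$$\|\hat\theta_t-\tilde\theta\|_{M_t}\le4K\sqrt{D\log n}+2\sqrt D\le5K\sqrt{D\log n}\le\delta\alpha.\tag{8}$$
The last step uses (5) and $\alpha^2\ge d\ell\ge\frac d2\log n$, which holds because $n\ge d^2$.

**The best items would never be selected.** Fix a round of this run. Let group $j$ have the smallest total number $N$ of examinations. Taking $v=e_j$ in (3) gives
$$\phi_t(x_j)\ge\frac{1-\delta}{\sqrt{1+N}}.$$
For every $v$, the Cauchy–Schwarz inequality and (6) give
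$$\|v\|_{M_t}^2\ge\|v\|^2+N\sum_{i=1}^{2D}(v^\top x_i)^2\ge\frac{(v^\top x^*)^2}{\|x^*\|^2}+N\frac{(v^\top x^*)^2}{\|q\|^2}\ge\frac{(1+N)(v^\top x^*)^2}{(1-3\delta)^2}.$$
Hence $\phi_t(x^*)\le(1-3\delta)/\sqrt{1+N}$. When (8) holds, we obtain from (7) that
$$U_t(x^*)\le-2+\frac{(1+\delta)(1-3\delta)\alpha}{\sqrt{1+N}}<-1+\frac{(1-\delta)^2\alpha}{\sqrt{1+N}}\le U_t(x_j).$$

So in every round, $K$ items have a strictly larger index than $x^*$. By induction on $t$, the run on the full catalog coincides with this run, which proves property 2. On this event, every round has regret at least $(1-\eta)-Kp=1-2\eta$. This proves Theorem 1. ∎

## 4 Analysis of Regret Lower-Bound

In this section, we extend the lower bound to distortions smaller than $1/\sqrt d$.

**Theorem 2.** *For every $K\ge2$ there are constants $c_K>0$ and $d_K$ with the following property. For every reward model and every $d\ge d_K$, there is an instance with at most $Kd$ items such that, for every $n\ge d^2$ and every admissible $\alpha$, EALinUCB has*
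$$R(n)\ge c_K\,n\min\{1,\epsilon\sqrt d\}.$$

Since $d_K$ does not depend on $\epsilon$, every positive distortion causes linear regret in a fixed dimension.

Small distortions need a different construction. We use $K-1$ *anchor* items that settle in the first $K-1$ positions. All other items then compete for the last position. The difference between its rewards and those of an anchor is attributed to many irrelevant features at once.

### 4.1 Proof of Theorem 2

Assume $\epsilon>0$. Suppose first that an integer $D$ satisfies
$$2048K\le D\le d-K,\qquad\rho:=\epsilon\sqrt D\le10^{-4}K^{-3}.\tag{9}$$
We construct an instance with
$$R(n)\ge\frac{\rho\,n}{5760K^5}.\tag{10}$$

**Finding a bias.** For $\tau\in\{\frac1{4K^2},\frac1{2K^2}\}$, $z\in\{0,\frac1{2K}\}$ and $1\le r<K$, define
$$A_k=(K+1-k)\tau\quad(1\le k<K),\qquad\beta=\mu_K(zA_r)-z\mu_r(A_r).$$
Fix the triple $(\tau,z,r)$ that maximizes $|\beta|$. We claim that
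$$\epsilon/(18K^3)\le|\beta|\le\epsilon.\tag{11}$$

The upper bound follows from (1). For the lower bound, put $h_k=a_k+b_k$. The value associated with any triple is $zA_r(h_K-h_r)+zb_r-b_K$, and it is at most $|\beta|$ in absolute value.

- Taking $z=0$ gives $b_K\le|\beta|$.
- Taking $z=1/(2K)$ and subtracting the values for the two choices of $\tau$ gives $zA_r|h_K-h_r|\le2|\beta|$ for every $r$. Here $A_r$ is computed with the smaller $\tau$, so $|h_K-h_r|\le8K^3|\beta|$.
- The value for the smaller $\tau$ now gives $zb_r\le4|\beta|$, so $b_r\le8K|\beta|$.

Therefore $\epsilon\le\max_kh_k-\min_kh_k+\max_kb_k\le18K^3|\beta|$, as claimed.

**The instance.** Take orthonormal vectors $u_1,\dots,u_{K-1},e_1,\dots,e_D$. Set $\theta^*=\sum_kA_ku_k$ and $\Delta=|\beta|\sqrt D/40$. The catalog contains one item for each of the following vectors:

- the anchors $u_1,\dots,u_{K-1}$;
- the *decoys* $x_j=zu_r+e_j/2$, for $1\le j\le D$;
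- the *target* $x^*=(z+\Delta)u_r-\dfrac{\operatorname{sgn}\beta}{40\sqrt D}\sum_je_j$.

We have $\sum_kA_k\le1/2$ and $z+\Delta\le1/K$, so this is a valid instance. The target's attraction probability is at most $\tau$, and it exceeds that of a decoy by $\Delta A_r$. Hence the optimal list consists of the anchors and the target. Also, anchor $k$ exceeds every less attractive item by at least $\tau$.

Define
$$\tilde\theta=\sum_k\mu_k(A_k)u_k+2\beta\sum_je_j.$$
This vector predicts exactly the mean reward of anchor $k$ in position $k$, and of each decoy in position $K$. By (1), (9) and (11), we have $\|\tilde\theta\|\le1$ and
$$\omega(i)-\rho\le x_i^\top\tilde\theta\le\omega(i)\quad\text{for every item }i.\tag{12}$$
It ranks the target below every decoy, since $\sqrt D\ge64$ gives
$$(x^*-x_j)^\top\tilde\theta=\Delta\mu_r(A_r)-2\Delta-\beta\le|\beta|-\Delta<0.\tag{13}$$

**The estimate stays near $\tilde\theta$.** We prove by induction that, on $\mathcal E$, every round $t\le n$ satisfies
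$$\|\hat\theta_t-\tilde\theta\|_{M_t}\le\tfrac34\alpha.\tag{14}$$
In any round where (14) holds, every $x$ satisfies
$$x^\top\tilde\theta+\tfrac14\alpha\phi_t(x)\le U_t(x)\le x^\top\tilde\theta+2\alpha\phi_t(x).\tag{15}$$
Assume that (14) holds in all rounds before $T$. Steps 1 and 2 concern those rounds. Put $N_0=16\alpha^2/\tau^2$.

*Step 1: the anchors are rarely displaced.* Suppose item $i$ is ranked above a more attractive anchor. By (12) and (15), $2\alpha\phi_t(x_i)\ge\tau-\rho\ge\tau/2$. By (4), this implies
$$1+N_i\le N_0.\tag{16}$$

Call a round *disordered* if some examined position $k<K$ does not hold anchor $k$. The item in the first such position is ranked above anchor $k$ and is less attractive. It therefore satisfies (16), and its count increases in that round. Thus there are at most $(D+K)N_0\le2DN_0$ disordered rounds.

*Step 2: the target is rarely examined.* Consider a round in which the target is listed, and let $N^*$ be its examination count. Let $j$ be any unlisted decoy. Since $U_t(x^*)\ge U_t(x_j)$, inequalities (13) and (15) give $\phi_t(x^*)\ge\phi_t(x_j)/8$. Taking $v=e_j$ in (3) gives
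$$\phi_t(x_j)^2\ge\frac{1/4}{1+N_j/4+N^*/(1600D)}\ge\frac1{4+N_j+N^*/128}.$$
Together with (4), this yields
$$\frac1{1+N^*}\ge\phi_t(x^*)^2\ge\frac1{64(4+N_j)+N^*/2}.$$
Consequently,
$$N^*\le128(4+N_j),\qquad\phi_t(x^*)^2\ge\frac1{128(4+N_j)}.\tag{17}$$

If the target is ranked above some anchor, then (16) gives $N^*\le N_0$. Otherwise the list consists of the anchors and the target. In that case (17) applies to the least examined decoy, whose count we call $N$. We show that $N<4KN_0$.

Suppose $N\ge4KN_0$. In a round that is not disordered, a decoy can be examined only in position $K$, and only after anchor $r$. By Step 1, anchor $r$ has therefore been examined at least $DN-2KDN_0\ge DN/2$ times.

Substituting $e_j=2(x_j-zu_r)$ expresses $x^*$ as a combination of $u_r$ and the decoys. The coefficient of each decoy has absolute value $1/(20\sqrt D)$. The coefficient of $u_r$ has absolute value at most $\frac12+\frac{\sqrt D}{80}\le\frac{\sqrt D}{40}$. By (4),
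$$\phi_t(x^*)^2\le\frac1{800N}+\frac1{400N}<\frac1{256N}\le\frac1{128(4+N)}.$$
This contradicts (17).

So $N^*\le128(4+4KN_0)$ whenever the target is listed. It is therefore examined at most $1024KN_0$ times before round $T$.

*Step 3: closing the induction.* Apply Lemma 1 in round $T$ with $\theta=\tilde\theta$. Examinations of anchors and decoys contribute zero to its sum outside disordered rounds, and at most $\epsilon^2$ each within them. By (1) and (12), each examination of the target contributes at most $\rho^2$. The sum is thus at most
$$2KDN_0\epsilon^2+1024KN_0\rho^2=1026KN_0\rho^2\le(\alpha/12)^2,$$
where we used (9) and $\tau\ge1/(4K^2)$. Since $\alpha\ge3$, we also have $\alpha_0/2+1\le2\alpha/3$. This proves (14) in round $T$.

**The regret.** In every round, at least $D/2$ decoys are unlisted. One of them has $N_j\le2nK/D\le n/1024$. By (17), on $\mathcal E$ the target is examined at most $513+n/8$ times. Its expected number of examinations is therefore at most $514+n/8\le n/4$.

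When listed, the target is examined with probability at least $1-\sum_kA_k\ge1/2$. So it is absent from at least $n/2$ lists in expectation. Each such list has regret at least
$$\Delta A_r\prod_k(1-A_k)\ge\Delta\tau\ge\frac{\rho}{720K^3}\cdot\frac1{4K^2},$$
by (11). This proves (10).

**Choosing $D$.** Let $C=C(K,1/4)$. If $d\ge C/\epsilon^2$, Theorem 1 gives $R(n)\ge n/2-1\ge n/4$. Otherwise, put $c_0=\min\{1/2,\,10^{-8}K^{-6}/C\}$ and $D=\lfloor c_0d\rfloor$. For $d$ above a constant depending only on $K$, condition (9) holds and $D\ge c_0d/2$. Then (10) proves Theorem 2. ∎

## 5 Analysis of Regret Upper-Bound

In this section, we give a corrected guarantee for the unmodified algorithm.

**Theorem 3.** *For every reward model, every instance, every $n\ge2$ and every admissible $\alpha$, EALinUCB has*
$$R(n)\le K\sqrt{2d\ell}\,\Bigl(3\alpha\sqrt n+31\,\epsilon\sqrt K\,n\lceil\log_2n\rceil\Bigr).$$

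Fix $K\ge2$, and take $d\ge d_K$, $n\ge d^2$ and $\alpha=\alpha_0+1$. Theorems 2 and 3, together with $R(n)\le n$, have two consequences.

1. If $\epsilon>0$ and $n\ge d/\epsilon^2$, the worst-case regret of EALinUCB is
$$\tilde\Theta\bigl(n\min\{1,\epsilon\sqrt d\}\bigr).$$
2. A distortion $\epsilon\le\sqrt{d/n}$ preserves the $\tilde O(d\sqrt n)$ guarantee. Conversely, if $R(n)\le Qd\sqrt n<c_Kn$ on all instances, then $\epsilon\le(Q/c_K)\sqrt{d/n}$.

The indices eventually stop being optimistic, so the proof compares later lists with earlier ones. The average regret grows by $\tilde O(\epsilon\sqrt d)$ each time the number of rounds doubles. The same accounting appears in the analysis of phased elimination in [9]. The telescoping and determinant arguments are those of [3, 13].

### 5.1 Proof of Theorem 3

Let $G=K\sqrt{2d\ell}\ge1$ and $r_t=f(\mathcal L^*,\omega)-f(\mathcal L_t,\omega)$. For $T\le n$, write $R(T)=\mathbb E\sum_{t\le T}r_t$. Let $\pi_{t,k}=\prod_{j<k}(1-\omega(\mathcal L_t(j)))$ be the conditional probability that position $k$ is examined, and put
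$$W_t=\sum_k\pi_{t,k}\,\phi_t(x_{\mathcal L_t(k)}).$$

Let $\Phi_t\le1$ be the largest value of $\phi_t$ among the items examined in round $t$. Then $\det M_{t+1}\ge(1+\Phi_t^2)\det M_t$, so $\sum_{t\le n}\Phi_t^2\le2\log\det M_{n+1}\le2d\ell$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{t\le T}W_t\le K\,\mathbb E\sum_{t\le T}\Phi_t\le G\sqrt T.\tag{18}$$

Let $H_t(i)$ be the projection of $U_t(x_i)$ onto $[0,1]$. The list $\mathcal L_t$ maximizes $f(\cdot,H_t)$. For any rounds $s$ and $t$, telescoping gives
$$f(\mathcal L_s,H_t)-f(\mathcal L_s,\omega)=\sum_k\pi_{s,k}\,(H_t-\omega)(\mathcal L_s(k))\prod_{j>k}\bigl(1-H_t(\mathcal L_s(j))\bigr).\tag{19}$$

Put $\chi_T=\max\{0,\epsilon\sqrt{KT}-\alpha/4\}$. Since $\alpha_0\ge1$, we have $\alpha_0/2+1\le3\alpha/4$. By Lemma 1 and (1), on $\mathcal E$ we have $\|\hat\theta_t-\theta^*\|_{M_t}\le\alpha+\chi_T$ for $t\le T$. Hence
$$-\chi_T\,\phi_t(x_i)\le H_t(i)-\omega(i)\le(2\alpha+\chi_T)\,\phi_t(x_i).\tag{20}$$

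**Early rounds.** If $\chi_T=0$, then on $\mathcal E$ we have $H_t\ge\omega$ for $t\le T$, and so
$$r_t\le f(\mathcal L_t,H_t)-f(\mathcal L_t,\omega)\le2\alpha W_t.$$
The complement of $\mathcal E$ contributes at most 1 to the regret. By (18),
$$R(T)\le3\alpha G\sqrt T.\tag{21}$$
This bound also holds trivially when $T=1$.

**Later rounds.** Suppose $\chi_T>0$ and $T\ge2$. On $\mathcal E$, for $s\le t\le T$,
$$\begin{aligned}f(\mathcal L_s,\omega)&\overset{(a)}\le f(\mathcal L_s,H_t)+\chi_TW_s\\&\overset{(b)}\le f(\mathcal L_t,H_t)+\chi_TW_s\\&\overset{(c)}\le f(\mathcal L_t,\omega)+\chi_TW_s+(2\alpha+\chi_T)W_t.\end{aligned}$$
Here (a) uses (19), (20) and $\phi_t\le\phi_s$; (b) uses the choice of $\mathcal L_t$; and (c) uses (19) and (20). Thus
$$r_t\le r_s+\chi_TW_s+(2\alpha+\chi_T)W_t.$$

Let $S=\lceil T/2\rceil$. Average this inequality over $s\le S$, sum over $S<t\le T$, and take expectations. By (18),
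$$R(T)\le\frac TSR(S)+(2\alpha+2\chi_T)G\sqrt T+1.$$
We have $1\le\alpha<4\epsilon\sqrt{KT}$ and $\chi_T\le\epsilon\sqrt{KT}$. Therefore
$$\frac{R(T)}T\le\frac{R(S)}S+14\epsilon\sqrt K\,G.\tag{22}$$

If $\chi_n=0$, then (21) finishes the proof. Otherwise, apply (22) repeatedly, starting from $T=n$, until reaching an $S$ with $\chi_S=0$ or $S=1$. This takes at most $\lceil\log_2n\rceil$ steps. The last step has $\alpha<4\epsilon\sqrt{2KS}$, so (21) gives $R(S)/S\le17\epsilon\sqrt K\,G$. Hence
$$R(n)/n\le\bigl(14\lceil\log_2n\rceil+17\bigr)\epsilon\sqrt K\,G,$$
which proves Theorem 3. ∎

## 6 Conclusion and Future Work

We studied the cost of exposure-aware rewards in linear cascading UCB. For a fixed list length of at least two, sufficiently large dimension and horizon, and the prescribed exploration parameter, a distortion $\epsilon$ costs $\min\{1,\epsilon\sqrt d\}$ clicks per round in the worst case, up to constant and logarithmic factors. Once $d$ is a large enough multiple of $1/\epsilon^2$, a mechanism designed to spread exposure can withhold it entirely from the best items.

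Our lower bounds concern this algorithm and worst-case instances, and their constants are large. They do not contradict the experiments reported in [6], which use $d=10$ and a much smaller exploration parameter. Theorem 1 also uses items with identical features and a fixed tie-breaking order. Natural next steps are to find the exact dependence on $K$ and $\log n$, and to decide whether Thompson sampling with exposure-aware rewards fails in the same way.

## References

[1] N. Craswell, O. Zoeter, M. Taylor, B. Ramsey. An experimental comparison of click position-bias models. WSDM, 2008.

[2] B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.

[3] S. Zong, H. Ni, K. Sung, N. R. Ke, Z. Wen, B. Kveton. Cascading bandits for large-scale recommendation problems. UAI, 2016. arXiv:1603.05359.

[4] D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022. arXiv:2203.12577.

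[5] M. Mansoury, B. Mobasher, H. van Hoof. Exposure-aware recommendation using contextual bandits. 2022. arXiv:2209.01665.

[6] M. Mansoury, B. Mobasher, H. van Hoof. Mitigating exposure bias in online learning to rank recommendation: A novel reward model for cascading bandits. CIKM, 2024. arXiv:2408.04332.

[7] A. Ghosh, S. R. Chowdhury, A. Gopalan. Misspecified linear bandits. AAAI, 2017. arXiv:1704.06880.

[8] S. S. Du, S. M. Kakade, R. Wang, L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

[9] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020. arXiv:1911.07676.

[10] S. K. Krishnamurthy, V. Hadad, S. Athey. Tractable contextual bandits beyond realizability. AISTATS, 2021. arXiv:2010.13013.

[11] C. Liu, M. Yin, Y.-X. Wang. No-regret linear bandits beyond realizability. UAI, 2023. arXiv:2302.13252.

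[12] N. Hamidi, M. Bayati. On frequentist regret of linear Thompson sampling. 2020. arXiv:2006.06790.

[13] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
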